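\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Markov systems with independent canonical moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniform point of the moment space of $1,t,\dots,t^N$ on $[0,1]$ has independent canonical moments. We characterize the Markov systems of continuous functions on a compact interval which share this property. No smoothness is assumed. For $N\ge4$, only the power system occurs, up to a change of variable, a triangular change of basis and one projective parameter. In the same range, a single independence relation already forces the last three spaces of the system to consist of weighted polynomials. For $N=3$ there are further solutions, for which we give explicit equations. Some of them produce the laws met in the canonical coordinates of $\ell_p$ balls.
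\end{abstract}

\section{Introduction}

Let $u_0=1,u_1,\dots,u_N$ be continuous functions on $[0,1]$. They form a \emph{Markov system} if, for each $k$, a nontrivial combination of $u_0,\dots,u_k$ has at most $k$ zeros. This is the classical setting \cite{KS} for the geometry of the moment spaces
\[
M_k=\Big\{\Big(\int u_j\,d\mu\Big)_{1\le j\le k}:\ \mu\text{ is a probability on }[0,1]\Big\}.
\]
The $k$-th canonical moment is the relative position of the $k$-th moment in the interval that the previous ones allow. For $u_j=t^j$, Skibinsky \cite{Sk} found that the length of this interval is a product of functions of the previous canonical moments. Chang, Kemperman and Studden \cite{CKS} deduced that the canonical moments of a uniform point of $M_N$ are independent. Their central limit theorem and the large deviations of \cite{GL} rest on this fact. Later papers treat other moment spaces \cite{Lo}, unbounded intervals \cite{DN} and more general distributions \cite{DTV}.

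Barthe, Gamboa, Lozada-Chang and Rouault \cite{BGLR} stressed that these coordinates, which come from the Knothe map \cite{Kn}, exist on any convex body. They showed that they are also independent on the $\ell_p$ balls. Thus independence does not need orthogonal polynomials, and it survives the deformation of the Euclidean ball by a parameter $p$. This suggests a question: can the moment space be deformed as well? In other words, \emph{which Markov systems have independent canonical moments?}

For $N\le2$ they all do. For $N=3$ we give the equations of all solutions, and an $\ell_p$ deformation does exist (Theorem \ref{thm:three}). For $N\ge4$ it disappears. Up to a change of variable, $u_0,\dots,u_k$ must then span, for each $k\geq1$, the polynomials of degree at most $k$ divided by a fixed positive affine function (Theorem \ref{thm:main}). This is a converse to the theorems of \cite{Sk} and \cite{CKS}. It follows from a result that uses only one independence relation (Theorem \ref{thm:one}).

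We know of no earlier converse of this kind. The nearest results fix the underlying set and characterize a distribution by independence properties. This is done for the Dirichlet distribution in \cite{DR,JM}, and for the $\ell_p$ polar decomposition in \cite{BGMN}. Here the distribution is uniform and the unknown is the set.

Section \ref{sec:set} recalls the classical tools, states the theorems and turns the problem into one about two-dimensional fibres. In Section \ref{sec:ends} we study the two ends of a fibre and obtain a weak form of Skibinsky's formula. In Section \ref{sec:low} we show that this weak form forces polynomials. The theorems are proved in the last section.

\section{Canonical moments of a Markov system}\label{sec:set}

\subsection{Chebyshev spaces}

A \emph{T-space} is a subspace $E\subset C[0,1]$ of finite dimension $d$ whose nonzero elements have at most $d-1$ zeros. We write $\mu(f)=\int f\,d\mu$ and regard measures as elements of $E^*$. The positive measures give the moment cone $\M(E)\subset E^*$. The \emph{index} of a finitely supported positive measure is the number of its atoms, those in $(0,1)$ being counted twice. We use the following facts from \cite[Chapters I--III]{KS}.

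\begin{itemize}
\item[(T1)] $E$ contains a positive function, so $\M(E)$ is closed. For a basis $(f_i)$, the determinant $\det(f_i(t_j))$ has a constant sign on $t_1<\dots<t_d$. Hence an element with exactly $d-1$ zeros $x_i$ has the sign of $\pm\prod(t-x_i)$. A nonzero signed measure annihilating $E$ has at least $d+1$ points in its support, and its signs alternate if it has exactly $d+1$.
\item[(T2)] A point of $\M(E)$ lies on the boundary if and only if it has a representing measure of index less than $d$. It then has no other representing measure. An interior point has exactly two representing measures of index $d$, called \emph{principal}. Their atoms strictly interlace and together include $0$ and $1$.
\item[(T3)] If $E+\R f$ is a T-space of dimension $d+1$, the principal representations of an interior point are the unique minimizer and the unique maximizer of $\mu(f)$ among its representing measures.
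\end{itemize}
By uniqueness and compactness, principal representations depend continuously on the point.

\subsection{Canonical moments and main results}

Given a Markov system, put $E_k=\mathrm{span}(u_0,\dots,u_k)$. For an interior point $(m_1,\dots,m_N)$ of $M_N$, let $[m_k^-,m_k^+]$ be the fibre of $M_k$ over $(m_1,\dots,m_{k-1})$, and set
\[
r_k=m_k^+-m_k^-,\qquad c_k=\frac{m_k-m_k^-}{r_k}.
\]
The map $m\mapsto c$ is a triangular homeomorphism onto $(0,1)^N$, and $r_k$ is a positive continuous function of $c_1,\dots,c_{k-1}$. Let $C_1,\dots,C_N$ be the canonical moments of a uniform point of $M_N$. By Fubini's theorem, their joint density is proportional to
\begin{equation}\label{dens}
r_1r_2\cdots r_N .
\end{equation}
For $u_j=t^j$, Skibinsky's formula (\cite{Sk}, \cite[Theorem 1.4.9]{DS}) reads
\begin{equation}\label{skib}
r_k=r_{k-1}\,c_{k-1}(1-c_{k-1}).
\end{equation}

Throughout, $\varphi$ denotes an increasing homeomorphism of $[0,1]$, and $\Pi_k(\varphi)$ is the space of polynomials in $\varphi$ of degree at most $k$.

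\begin{theorem}\label{thm:main}
For a Markov system with $N\ge4$, the following are equivalent.
\begin{itemize}
\item[i)] $C_1,\dots,C_N$ are independent.
\item[ii)] $r_N$ is a product of functions of the single variables $c_1,\dots,c_{N-1}$.
\item[iii)] There are $\varphi$ and $\kappa>-1$ such that $E_k=(1+\kappa\varphi)^{-1}\Pi_k(\varphi)$ for $k=1,\dots,N$.
\end{itemize}
In that case $C_j$ is $\mathrm{Beta}(N-j+1,N-j+1)$ distributed for $j\ge2$. If $u_1$ is increasing, the density of $C_1$ is proportional to $\big(y(1-y)/(1+\kappa-\kappa y)\big)^{N-1}$.
\end{theorem}

In particular, for $N\geq 4$, the joint law found in \cite{CKS} occurs only when $E_k=\Pi_k(\varphi)$ for all $k$. The main step is the following statement.

\begin{theorem}\label{thm:one}
For a Markov system with $N\ge4$, the variable $C_{N-1}$ is independent of $(C_1,\dots,C_{N-2})$ if and only if there are $\varphi$ and a positive continuous function $\chi$ such that $E_k=\chi\Pi_k(\varphi)$ for $k=N-2,N-1,N$.
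\end{theorem}

Both theorems fail for $N=3$.

\begin{theorem}\label{thm:three}
A Markov system with $N=3$ has independent canonical moments if and only if the following holds, after an increasing change of variable and a change of basis preserving each $E_k$. One has $u_1(t)=t$, the function $u_2$ vanishes at $0$ and $1$ and is positive in between, and
\begin{equation}\label{eq:three}
u_3(t)=F_0\big(1-t,u_2(t)\big)=-F_1\big(t,u_2(t)\big),\qquad 0<t<1,
\end{equation}
where the pair $F_0,F_1$ has one of the two forms
\begin{align*}
F_j(S,y)&=\lambda_jS^qy^{1-q}-\lambda'_jS^{-p}y^{1+p}&&(p>0,\ 0\le q<1,\ \lambda_j,\lambda_j'\ge0),\\
F_j(S,y)&=\lambda_j\,y\log(S/y)&&(\lambda_j>0).
\end{align*}
\end{theorem}

We do not claim that every choice of the parameters defines a Markov system. The following choice does.

\paragraph{An $\ell_p$ moment space.} For $p>0$ let
\[
u_1=t,\qquad u_2=\big(t^{-p}+(1-t)^{-p}\big)^{-1/p},\qquad u_3=t^{-p}u_2^{1+p}.
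\]
Since $u_2$ is strictly concave, $E_2$ is a T-space. In the variable $y=(u_2/t)^p\in(0,1)$, a nonzero $f\in E_3$ satisfies
\[
f/u_2=f(0)(1-y)^{-1/p}+f(1)\,y^{-1/p}+(\text{an affine function of }y).
\]
By Rolle's theorem, $f$ has at most $3$, $2$ or $1$ zeros in $(0,1)$ when it vanishes at $0$, $1$ or $2$ endpoints respectively. So the system is Markov. The proof of Theorem \ref{thm:three} gives $r_2=u_2(c_1)$ and $r_3=r_2\,c_2(1-c_2^p)$. Thus the canonical moments are independent and $C_2^p$ is $\mathrm{Beta}(2/p,2)$ distributed. For $p\ge1$, $C_2$ is therefore distributed as the modulus of a canonical coordinate under one of the $p$-generalized Dirichlet distributions of \cite{BGLR}.

\subsection{Two-dimensional fibres}

A \emph{triple of order} $n\ge1$ consists of T-spaces $U\subset V\subset W$ of dimensions $n+1$, $n+2$, $n+3$. Write $V=U+\R v$ and $W=V+\R w$.

For a set $Y$ of $n+1$ points, let $P_Y$ be the element of $v+U$ that vanishes on $Y$. For a set $Z$ of $n+2$ points, let $\Delta_Z$ be the signed measure on $Z$ that annihilates $U$ and has $\Delta_Z(v)=1$. Then
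\begin{equation}\label{weight}
\Delta_Z(\{z\})\,P_{Z\setminus\{z\}}(z)=1\qquad(z\in Z).
\end{equation}
By (T1) we may, and do, choose the sign of $v$ so that every $\Delta_Z$ is negative at $\min Z$.

Let $m$ belong to the interior $\Omega$ of $\M(U)$. Let $\sigma$ be its principal representation that charges $0$, and $\sigma'$ the other one. Their atoms are the \emph{nodes} $0=t_0<t_1<\dots<t_{n+1}=1$. The even nodes carry $\sigma$ and the odd ones carry $\sigma'$. We have
\begin{equation}\label{nodes}
\sigma'-\sigma=r(m)\,\Delta_{\{t_0,\dots,t_{n+1}\}},\qquad r(m)=\sigma'(v)-\sigma(v)>0 .
\end{equation}
Every such set of nodes occurs, and it determines $m$ up to a positive factor. The \emph{fibre} over $m$ is the convex body
\[
K_m=\{(\mu(v),\mu(w)):\ \mu\ge0,\ \mu|_U=m\}\subset\R^2 .
\]
Its horizontal width is $r(m)$. Let $h(m,\xi)$ be the length of its vertical chord at distance $\xi$ from its left end.

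By (T3), $h$ is concave in $\xi$, positive on $(0,r)$, and tends to $0$ at both ends. The function $r$ is concave and homogeneous of degree one. By (T2) it tends to $0$ at boundary points of $\Omega$. Moreover,
\begin{equation}\label{strict}
r(m+b\delta_x)>r(m)\qquad(b>0,\ x\in[0,1]),
\end{equation}
because one of $\sigma+b\delta_x$ and $\sigma'+b\delta_x$ is not principal.

\begin{definition}
A triple is \emph{neutral}, with \emph{profile} $g$, if
\[
h(m,\xi)=\rho(m)\,g\big(\xi/r(m)\big)
\]
for positive functions $\rho$ on $\Omega$ and $g$ on $(0,1)$. It is a \emph{Skibinsky triple} if this holds with $\rho=r$ and $g$ Lipschitz. It is \emph{polynomial} if $U,V,W$ are the spaces $\chi\Pi_k(\varphi)$, $k=n,n+1,n+2$, with $\chi$ positive and continuous.
\end{definition}

The word neutral is borrowed from Connor and Mosimann \cite{CM}. These notions are unaffected by a change of variable, or by multiplying the spaces by a positive function. Adding elements of $U$ to $v$ and $w$ changes neither $r$ nor $h$. The reflection $t\mapsto1-t$ preserves the profile if $n$ is odd. If $n$ is even, it exchanges $\sigma$ and $\sigma'$ and turns $g(y)$ into $g(1-y)$. The function $\rho$ is proportional to $\max_\xi h(m,\xi)$, so it is concave and homogeneous of degree one.

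By \eqref{skib}, a polynomial triple is a Skibinsky triple with profile proportional to $y(1-y)$. By \eqref{dens},
\begin{equation}\label{equiv}
C_{N-1}\text{ is independent of }(C_1,\dots,C_{N-2})\iff(E_{N-2},E_{N-1},E_N)\text{ is neutral}.
\end{equation}

\subsection{Monotonicity and regularity}

The next lemma collects standard consequences of (T1). It will replace smoothness assumptions. For a set $X$ of $n$ points, choose $e_X\in U\setminus\{0\}$ and $v_X\in v+U$ vanishing on $X$, and put $s_X=v_X/e_X$.

\begin{lemma}\label{lem:mono}
\begin{itemize}
\item[a)] $|P_Y(t)|$ strictly increases when points of $Y$ move away from $t\notin Y$, each staying on its side of $t$. The same holds for any pair of nested T-spaces of consecutive dimensions.
\item[b)] $s_X$ is strictly monotone on $[0,1]\setminus X$. For $f\in W$, on each component of $(0,1)\setminus X$, the ratio $f/e_X$ is a difference of convex functions of $s_X$.
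\end{itemize}
\end{lemma}

\begin{proof}
For $y,t\notin X$,
\begin{equation}\label{factor}
P_{X\cup\{y\}}(t)=e_X(t)\big(s_X(t)-s_X(y)\big).
\end{equation}
By (T1), the ratio $P_{X\cup\{y\}}(t)/e_X(t)$ has the sign of $t-y$, up to a sign that depends on neither $t$ nor $y$. So $s_X$ is strictly monotone, and a) follows by moving one point at a time.

Consider the subspace of $W$ vanishing on $X$ and, for each $x\in X$, the subspace of $V$ vanishing on $X\setminus\{x\}$. Together they span $W$. Each has dimension three and contains $e_X$ and $v_X$, and its nonzero elements have at most two zeros outside $X$. If $f$ lies in one of them, the graph of $f/e_X$ against $s_X$ either lies on a line or meets each line at most twice. It is therefore convex or concave on each component.
\end{proof}

\section{Asymptotics at the ends of a fibre}\label{sec:ends}

This section is devoted to the following result.

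\begin{proposition}\label{prop:skib}
A neutral triple of order $n\ge2$ such that $U$ contains a T-space of dimension $n$ is a Skibinsky triple.
\end{proposition}

The idea is simple. If $g$ has finite slopes at $0$ and $1$, the left end of the fibre shows that $\rho/r$ depends only on the even nodes. The right end shows that it depends only on the odd ones. So it is constant. The work lies in excluding infinite slopes, which do occur when $n=1$. We need three lemmas.

\subsection{The extremal measures}

Fix $m\in\Omega$ and $\pi\in\{\sigma,\sigma'\}$. In this subsection and the next, $\xi$ is measured from the end of $K_m$ given by $\pi$. For $0<\xi<r$, let $m_\xi$ be the corresponding interior point of $\M(V)$. Its two principal representations have index $n+2$. By parity we can label them $\nu_0,\nu_1$ so that
\begin{itemize}
\item $\nu_j$ charges the endpoint $j$ if and only if $\pi$ does not;
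\item $\nu_j$ charges the endpoint $1-j$ if and only if $\pi$ does.
\end{itemize}
Choose $w$ vanishing on $\supp\pi$ and put $z_j=\nu_j(w)$. The graphs of $z_0$ and $z_1$ are the two boundary arcs of $K_m$, and $h=|z_0-z_1|$. By continuity, the sign of $z_0-z_1$ depends on neither $m$ nor $\xi$.

As $\xi\to0$, $\nu_j$ tends weakly to $\pi$ by (T3). Counting the index, we see that for small $\xi$ the atoms of $\nu_j$ are:
\begin{itemize}
\item one atom $x'\to x$ for each interior atom $x$ of $\pi$;
\item the endpoint $1-j$, if $\pi$ charges it;
\item one more atom $\tau$. If $\pi(\{j\})=0$, then $\tau=j$. Otherwise $\tau$ is interior, $\tau\to j$, and its mass tends to $\pi(\{j\})$.
\end{itemize}
The set $Z=\supp\pi\cup\supp\nu_j$ thus has at most $n+2$ points. Since $\nu_j-\pi\ne0$ annihilates $U$, it has exactly $n+2$. Hence $x'\ne x$ and $\nu_j-\pi=\pm\xi\Delta_Z$.

\begin{lemma}\label{lem:disp}
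If $x$ is an interior atom of $\pi$ and $x\notin X$, then $s_X(x')-s_X(x)=O(\xi)$. Moreover,
\begin{equation}\label{tau}
z_j=\nu_j(\{\tau\})\,w(\tau)+O(\xi),\qquad \xi=\nu_j(\{\tau\})\,|P_{Z\setminus\{\tau\}}(\tau)|,
\end{equation}
and $z_j=O(\xi)$ if $\pi(\{j\})=0$.
\end{lemma}

\begin{proof}
By \eqref{weight}, $|P_{Z\setminus\{x\}}(x)|=\xi/\pi(\{x\})$. The $n$ points of $Z\setminus\{x,x'\}$ stay away from $x$. Replace them by a fixed set $X'$ of points closer to $x$, on the same sides. Lemma \ref{lem:mono}\,a) and \eqref{factor} give $s_{X'}(x')-s_{X'}(x)=O(\xi)$.

By Lemma \ref{lem:mono}\,b), $s_X$ and $w/e_{X'}$ are Lipschitz functions of $s_{X'}$ near $x$. This gives the first claim and $w(x')=O(\xi)$, hence the first identity in \eqref{tau}. The second is \eqref{weight}. Finally, if $\tau=j$, then $|P_{Z\setminus\{j\}}(j)|$ is bounded below by Lemma \ref{lem:mono}\,a).
\end{proof}

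\subsection{Changing an interior mass}

For $n\geq 2$, both principal representations have interior atoms.

\begin{lemma}\label{lem:int}
For a neutral triple of order $n\ge2$, there are $\theta\in(0,1]$ and $\gamma>0$ such that
\[
g(y)=\gamma y^\theta\big(1+O(y)\big)\qquad(y\to0).
\]
Viewed as a function of the atoms and masses of $\sigma$, the quantity $\rho r^{-\theta}$ does not depend on the interior masses. The same statements hold for $g(1-y)$ and $\sigma'$, with an exponent $\theta'$.
\end{lemma}

\begin{proof}
We take $\pi=\sigma$; the other case is identical. A convex function has a second-order expansion almost everywhere. By Lemma \ref{lem:mono}\,b), a dense set of points $x\in(0,1)$ therefore has the following property. For some $X\not\ni x$, with $e=\pm e_X$ positive at $x$ and $s=s_X-s_X(x)$, every $f\in W$ satisfies
\begin{equation}\label{taylor}
f/e=(\text{an affine function of }s)+O(s^2)\qquad\text{near }x.
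\end{equation}
Suppose that such an $x$ is an atom of $\pi$, and let $m^+=m+b\delta_x$ with $b>0$. We claim that
\begin{equation}\label{claim}
h(m,\xi)\le h(m^+,\xi)\le\big(1+O(\xi)\big)h(m,\xi).
\end{equation}
The first inequality follows by adding $b\delta_x$ to representing measures.

For the second, let $\nu_j^+$ be the extremal measures for $m^+$. Let $\omega'\delta_{x'}$ be the atom of $\nu_j^+$ near $x$, so that $\omega'\to\pi(\{x\})+b$. For small $\xi$, define $\omega''>0$ and $x''$ near $x$ by
\[
\omega''e(x'')=\omega'e(x')-b\,e(x),\qquad \omega''e(x'')s(x'')=\omega'e(x')s(x').
\]
By Lemma \ref{lem:disp}, $s(x')$ and $s(x'')$ are $O(\xi)$. Replace $\omega'\delta_{x'}$ by $\omega''\delta_{x''}$ in $\nu_j^+$. By \eqref{taylor}, the resulting positive measure $\hat\nu_j$ agrees with $\nu_j^+-b\delta_x$ on $W$ up to $O(\xi^2)$. In particular $\hat\nu_j|_V=m_\xi+O(\xi^2)$.

Take $\varepsilon=A\xi^2$ with $A$ a large constant. The point $m_{r/2}+\frac{1-\varepsilon}{\varepsilon}(m_\xi-\hat\nu_j|_V)$ stays in a small neighbourhood of the interior point $m_{r/2}$. So it has a representing measure $\mu_j$ of bounded mass. Both measures $(1-\varepsilon)\hat\nu_j+\varepsilon\mu_j$ represent $m_{\xi'}$, where $\xi'=(1-\varepsilon)\xi+\varepsilon r/2\geq\xi$. Comparing their integrals of $w$ and using concavity,
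\[
h(m^+,\xi)\le h(m,\xi')+O(\xi^2)\le(\xi'/\xi)\,h(m,\xi)+O(\xi^2).
\]
Since $h(m,\xi)/\xi$ is bounded below near $0$, this proves \eqref{claim}.

By \eqref{strict}, the ratio $\lambda=r(m)/r(m^+)$ fills an interval $(\lambda_*,1)$ as $b$ varies. Now \eqref{claim} says that
\[
\frac{g(\lambda y)}{g(y)}=\frac{\rho(m)}{\rho(m^+)}\big(1+O(y)\big).
\]
We conclude as in Karamata's theory \cite{BGT}. The $\lambda>0$ for which the left side has a finite positive limit form a group, which must be all of $(0,\infty)$. The limit is multiplicative and monotone in $\lambda$, so it equals $\lambda^\theta$ for some $\theta$. Thus $\rho r^{-\theta}$ takes the same value at $m$ and $m^+$. By continuity this holds for every interior atom $x$.

Finally, put $G(y)=y^{-\theta}g(y)$ and fix $\lambda\in(\lambda_*,1)$. Iterating $G(\lambda y)=G(y)(1+O(y))$ shows that $G(\lambda^iy)$ has a positive limit, equal to $G(y)(1+O(y))$. It does not depend on $y$, since $G(\lambda^iy)/G(\lambda^iy')\to1$. As $g$ is concave and tends to $0$, we have $0<\theta\le1$.
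\end{proof}

\subsection{Changing the masses at the endpoints}

Call a function of $(S,T)\in(0,\infty)^2$ \emph{separable} if it has the form $f_0(S)+f_1(T)$. We use an elementary fact, familiar from utility theory. A continuous separable function that is homogeneous of degree $d$ has the form
\begin{equation}\label{sep}
\lambda_0S^d+\lambda_1T^d\quad(d\ne0),\qquad\qquad\lambda+\lambda'\log(S/T)\quad(d=0).
\end{equation}
Indeed, $f_0'$ and $f_1'$ are homogeneous distributions of degree $d-1$. If the function is positive, then $\lambda_0,\lambda_1\ge0$ in the first case and $\lambda'=0$ in the second.

When $n$ is odd, $\sigma$ charges both endpoints. We write $S$ and $T$ for its masses at $0$ and $1$.

\begin{lemma}\label{lem:odd}
Consider a neutral triple of odd order $n\ge1$, and fix the interior part of $\sigma$. Then $z_0$ does not depend on $T$, and $z_1$ does not depend on $S$. For some $\alpha\in(0,1]$, one of the following holds.
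\begin{itemize}
\item[a)] $g$ is proportional to $y^\alpha-y^\beta$ with $\beta>\alpha$, and $\rho r^{-\alpha}$ and $\rho r^{-\beta}$ are separable.
\item[b)] $g$ is proportional to $y^\alpha\log(1/y)$, and $\rho r^{-\alpha}$ and $\rho r^{-\alpha}\log r$ are separable.
\end{itemize}
\end{lemma}

\begin{proof}
The measure $\nu_0$ charges $1$. Increasing $T$ with $\xi$ fixed only adds mass to this atom, and $w(1)=0$. The same applies to $\nu_1$ and $S$. Hence the mixed second differences of $h$ in $(S,T)$ vanish.

Put $\ell=\log r$ and $H(x)=g(e^x)$ for $x<0$, so that $h=\rho\,H(\log\xi-\ell)$. By Alexandrov's theorem, there is a point $(S,T)$ where the concave functions $\rho$ and $r$ both have second-order expansions. The mixed differences still vanish when $H$ is mollified. Dividing them by the square of the step and letting the step tend to $0$, we obtain
\[
\rho\,\ell_S\ell_T\,H''-(\rho_S\ell_T+\rho_T\ell_S+\rho\,\ell_{ST})\,H'+\rho_{ST}\,H=0
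\]
in the sense of distributions on $(-\infty,0)$. The coefficients are evaluated at the chosen point, so they are constants. The first is positive, by \eqref{strict} and the concavity of $r$.

Since $H>0$ on a half-line, the characteristic roots $\alpha\le\beta$ are real. The condition $H(0-)=0$ gives the two forms of $g$. We have $0<\alpha\le1$ because $g$ is concave and tends to $0$ at $0$. Separability follows from the linear independence of $\xi^\alpha$ and $\xi^\beta$, or of $\xi^\alpha$ and $\xi^\alpha\log\xi$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:skib}}

Put $q=1-\theta$ and $q'=1-\theta'$. The ratio $\rho/r$ is a function of the nodes. Let $D_0$ and $D_1$ be the absolute values of the masses of $\Delta_{\{t_0,\dots,t_{n+1}\}}$ at $0$ and $1$. By \eqref{weight} and Lemma \ref{lem:mono}\,a), $D_0$ strictly decreases and $D_1$ increases when an interior node moves to the right.

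The functions $\rho r^{-\theta}$ and $\rho r^{-\theta'}$ are homogeneous of degrees $q$ and $q'$. So Lemmas \ref{lem:int} and \ref{lem:odd}, together with \eqref{nodes} and \eqref{sep}, give
\begin{align}
\rho/r&=\Lambda_0D_0^{\,q}=\Lambda'D_1^{\,q'}&&(n\text{ even}),\label{even}\\
\rho/r&=\Lambda_0D_0^{\,q}+\Lambda_1D_1^{\,q}=\Lambda'&&(n\text{ odd}).\label{odd}
\end{align}
Here $\Lambda_0,\Lambda_1\ge0$ are continuous functions of the even nodes, and $\Lambda'$ is a function of the odd nodes. For odd $n$ we used that $\alpha=\theta$, and that $q'=0$ because $\sigma'$ has only interior atoms.

It suffices to prove that $q=0$. Indeed, for even $n$, reflection then gives $q'=0$. So $g$ is Lipschitz, and $\rho/r$ does not change when any one node moves, hence is constant. We therefore suppose that $q>0$.

\paragraph{Step 1: $\Lambda_0$ is nonincreasing in each even node.}
Let $S=\sigma(\{0\})$ and $\pi=\sigma$. We first check that
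\begin{equation}\label{z0}
|z_0|/\xi^\theta\longrightarrow\gamma\Lambda_0S^q\qquad(\xi\to0).
\end{equation}
For even $n$ this holds because $z_1=O(\xi)$. Let $n$ be odd. The upper arc is concave, the lower one is convex, and both start from $0$. Hence $h=|z_0|+|z_1|+O(\xi)$, and
\[
(|z_0|+|z_1|)/\xi^\theta\longrightarrow\gamma(\Lambda_0S^q+\Lambda_1T^q).
\]
As $z_0$ does not depend on $T$, letting $T\to0$ gives $\limsup|z_0|/\xi^\theta\le\gamma\Lambda_0S^q$. The symmetric bound for $z_1$ then forces \eqref{z0}.

By \eqref{tau}, this means that
\[
|w(\tau)|\big/|P_{Z\setminus\{\tau\}}(\tau)|^\theta\longrightarrow\gamma\Lambda_0 .
\]
Here $\tau$ takes all small positive values, by continuity.

Now move every interior even node $t_i$ slightly to the right, to $\tilde t_i$, and let $\tilde\Lambda_0$ be the new value. The two supports have $n+1$ points in all, so we may use the same $w$ for both. Let $Y$ consist of the endpoints charged by $\sigma$ and of two points in each $(t_i,\tilde t_i)$. By Lemma \ref{lem:mono}\,a), for small $\xi$ we have $|P_{Z\setminus\{\tau\}}(\tau)|\le|P_Y(\tau)|$ for the first configuration, and the reverse inequality for the second. Therefore
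\[
\gamma\tilde\Lambda_0\le\liminf_{t\to0}\frac{|w(t)|}{|P_Y(t)|^\theta}\le\limsup_{t\to0}\frac{|w(t)|}{|P_Y(t)|^\theta}\le\gamma\Lambda_0 .
\]
Monotonicity in a single node follows by continuity.

\paragraph{Step 2: even order.}
Move $t_2$ to the right. In \eqref{even}, the term $\Lambda_0D_0^q$ strictly decreases while $\Lambda'D_1^{q'}$ does not decrease. This is a contradiction.

\paragraph{Step 3: odd order, an upper bound for $r$.}
Let $n\ge3$ be odd. After a reflection, we may fix a configuration of nodes for which $\Lambda_0>0$. Fix also the interior masses of $\sigma$. The error term in Lemma \ref{lem:int} shows that case a) of Lemma \ref{lem:odd} holds, with $\beta\ge\theta+1$. The function
\[
\Psi(S,T)=\rho r^{-\beta}=(\Lambda_0S^q+\Lambda_1T^q)\,r^{\theta-\beta}
\]
is positive and separable. It tends to infinity as $T\to0$, because $r\to0$. So there is a $T$ such that $\Psi(S,T)-\Psi(S,1)\ge1$ for one $S$, hence for all $S$. For this $T$ we get $r^{\beta-\theta}\le\Lambda_0S^q+\Lambda_1T^q$. Thus some $m\in\Omega$ satisfies
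\begin{equation}\label{upper}
r(m+S\delta_0)=O(S^q)\qquad(S\to\infty).
\end{equation}

\paragraph{Step 4: odd order, a lower bound for $r$.}
Freeze the nodes $t_3,\dots,t_{n+1}$ of the configuration above, and call $t^*$ its node $t_2$. For $0<t_1<t_2<t^*$, Step 1 and \eqref{odd} give
\[
\Lambda_0(t^*)D_0(t_1,t_2)^q\le\Lambda'(t_1)=\Lambda_0(t^*)D_0(t_1,t^*)^q+\Lambda_1(t^*)D_1(t_1,t^*)^q .
\]
The last term stays bounded as $t_1\to0$. So, for small $t_1$ and a constant $A$,
\begin{equation}\label{osc}
D_0(t_1,t_2)^q\le D_0(t_1,t^*)^q+A .
\end{equation}

Let $X=\{t^*,t_3,\dots,t_{n+1}\}$, and let $(L_x)$ be the Lagrange basis of $U$ for $X\cup\{0\}$. The function $s=L_{t^*}/L_0$ maps $[0,t^*)$ homeomorphically onto $[0,\infty)$. On this interval write $P_{X\cup\{0\}}/L_0=f(s)$. Then $f(0)=0$, and $f$ is increasing by Lemma \ref{lem:mono}\,b) and our choice of sign. Interpolation gives
\[
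\frac1{D_0(t_1,t^*)}=f(s),\qquad\frac1{D_0(t_1,t_2)}=2f(s)-f(2s)\qquad\text{when }s(t_1)=s,\ s(t_2)=2s .
\]
Multiplying \eqref{osc} by $f(s)^q$, we find that $f(2s)/f(s)\to1$ as $s\to0$. Hence, for each $\eta>0$, we have $f(s)\ge s^\eta$ for small $s$.

Apply Lemma \ref{lem:mono}\,a) to $U$ and its T-subspace of dimension $n$. It shows that $|L_x|\le A'L_{t^*}$ on $(0,t^*)$ for all $x\in X$, with a constant $A'$. Since the point $m$ of \eqref{upper} is interior, it has a representing measure $\mu$ charging every point of $X$. For a small fixed $\varepsilon>0$ and $s(t)=\varepsilon/S$, the measure
\[
\mu+\frac S{L_0(t)}\Big(\delta_t-\sum_{x\in X}L_x(t)\delta_x\Big)
\]
is therefore positive. It represents $m+S\delta_0$, and its integral of $v$ exceeds that of $\mu+S\delta_0$ by $Sf(\varepsilon/S)$. So $r(m+S\delta_0)\ge\varepsilon^\eta S^{1-\eta}$ for large $S$. For $\eta<1-q$ this contradicts \eqref{upper}.\qed

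\section{Lowering the order}\label{sec:low}

\begin{proposition}\label{prop:poly}
Every Skibinsky triple of order $n\ge2$ is polynomial.
\end{proposition}

The proof uses the classical device of projecting the moment curve from an endpoint. The two endpoints act on the profile in opposite directions, and this is what rules out the $\ell_p$ examples. We write $E^0$, $E^1$ and $E^{01}$ for the subspaces of $E$ vanishing at $0$, at $1$, and at both.

\begin{lemma}\label{lem:quot}
Let $(U,V,W)$ be a Skibinsky triple of order $n\ge2$ with profile $g$. There is a continuous function $a$, zero at $0$ and positive on $(0,1]$, such that $U^0/a$, $V^0/a$ and $W^0/a$ extend continuously to $[0,1]$. The extensions form a Skibinsky triple of order $n-1$ with profile $g(1-y)$.
\end{lemma}

\begin{proof}
Fix $m\in\Omega$, take $\pi=\sigma$, and let $v$ and $w$ vanish on $\supp\sigma$. The fibres over $m+S\delta_0$ increase with $S$ and have the same left end. Let $K_m^\infty$ be the closure of their union, and let $r_\infty(m)$ be the limit of their widths $r_S$.

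\emph{The set $K^\infty_m$ is bounded.} Since $\nu_1$ charges $0$, the arc $z_1$ does not depend on $S$ over $(0,r(m))$. It is not affine. Otherwise, the average of two measures $\nu_1$ with different supports would be extremal, although its index exceeds $n+2$. Suppose that $r_S\to\infty$. Then $r_Sg(\xi/r_S)\to g'(0+)\xi$, so the opposite arc $z_0$ converges to $z_1$ plus a linear function. Thus $z_1$ is both convex and concave, which we have just excluded. Hence $r_\infty<\infty$. The convex set $K_m^\infty$ has chords $r_\infty g(\xi/r_\infty)$, so it has finite positive area and is bounded.

\emph{Extension to $0$.} Let $a(t)$ be the norm of $\delta_t$ in $(U^0)^*$. Since $m$ is interior, there is an $\varepsilon>0$ such that $m-\varepsilon\delta_t/a(t)$ is represented on $U^0$ by positive measures $\mu_t$ of bounded mass. Then $\mu_t+\varepsilon\delta_t/a(t)$ represents $m+S\delta_0$ for some real $S$, so it gives a point of $K_m^\infty$. Hence $v/a$ and $w/a$ are bounded, and $\delta_t/a(t)$ is bounded in $(W^0)^*$.

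Its cluster points as $t\to0$ have norm one on $U^0$. Two distinct ones would therefore take opposite signs on some element of $W^0$, and this element would have infinitely many zeros. So the limit exists. We obtain spaces $\tilde U\subset\tilde V\subset\tilde W$ of continuous functions on $[0,1]$, and $\delta_0\ne0$ on $\tilde U$.

\emph{The spaces $\tilde V$ and $\tilde W$ are T-spaces.} Let $\tilde E$ be one of the three spaces, of dimension $d$. Its nonzero elements have at most $d-1$ zeros in $(0,1]$. Suppose that $f\ne0$ has $d$ zeros. Then $f(0)=0$, and $f$ changes sign at its interior zeros by (T1). Suppose also that some $f_1\in\tilde E$ has $f_1(0)\ne0$, and vanishes at $1$ if $f$ does. For small $\varepsilon$, one of $f\pm\varepsilon f_1$ would have $d$ zeros in $(0,1]$, which is impossible. It follows that
\begin{equation}\label{bad}
f(1)=0,\qquad\text{and}\qquad\delta_0\text{ is a multiple of }\delta_1\text{ on }\tilde E .
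\end{equation}
By the first assertion, $P_Y/a$ does not vanish at $0$ when $0\in Y$ and $1\notin Y$. By Lemma \ref{lem:mono}\,a), this remains true when $\max Y$ is moved to $1$. So the second assertion fails for $\tilde V$, which is thus a T-space. The same argument with the pair $V\subset W$ applies to $\tilde W$.

Consequently, $\M(\tilde W)$ is the closure of the image of $\M(W)$ in $(W^0)^*$. The plane lying over $m|_{U^0}$ meets the interior of this image. So the fibre of $\M(\tilde W)$ over $m|_{U^0}$ is $K_m^\infty$.

\emph{The space $\tilde U$ is a T-space.} Suppose not, so that \eqref{bad} holds for $\tilde U$. Let $\sigma'_S$ be the principal representation of $m+S\delta_0$ that does not charge $0$. The measures $a\sigma'_S$ have bounded $\tilde V$-moments, hence bounded mass. The mass of $\sigma_S'$ tends to infinity, so the node $t_1$ tends to $0$.

Let $\tilde\sigma$ be a weak cluster point of $a\sigma_S'$. It gives the right end of $K_m^\infty$. The measure $\tilde\sigma-a\sigma$ annihilates $\tilde U$ and has at most $n-1$ atoms in $(0,1)$. By \eqref{bad} we can trade its atom at $0$ for one at $1$. We get an annihilator of $\tilde U$ with at most $n$ atoms, all in $(0,1]$, and it must vanish. Thus $\tilde\sigma=a\sigma$ on $(0,1)$.

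Put $x=t_2$ and $m^-=m-b\delta_x$, with $0<b<\sigma(\{x\})$. The measure $\tilde\sigma-b\,a(x)\delta_x$ is positive, so $r_\infty(m^-)\geq r_\infty(m)$. The nested sets $K^\infty_{m^-}\subset K^\infty_m$ then have the same width and the same chords, so they coincide. If $\nu_1^-$ is the extremal measure for $m^-$, it follows that $\nu_1^-+b\delta_x$ is extremal for $m$. But $x$ is not an atom of $\nu_1^-$ for small $\xi$, so the index is too large. This is a contradiction.

The new spaces thus form a triple, with fibres $K_m^\infty$. The end from which we measured $\xi$ is represented by $a\sigma$, which does not charge $0$. So the new profile is $g(1-y)$.
\end{proof}

\begin{lemma}\label{lem:base}
A Skibinsky triple of order one has profile proportional to $y-y^\beta$ for some $\beta>1$. If $\beta=2$, it is polynomial.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:odd}. If $\beta=2$, then $1/r$ is separable. By \eqref{sep} and \eqref{strict}, $1/r=\lambda_0/S+\lambda_1/T$ with $\lambda_0,\lambda_1>0$.

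Let $L_0,L_1$ be the Lagrange basis of $U$ for $\{0,1\}$, and let $v$ vanish at $0$ and $1$. At $m=\delta_t$ we have $S=L_0(t)$, $T=L_1(t)$ and $r=v(t)$. Put $\chi=\lambda_0L_1+\lambda_1L_0$ and $\varphi=\lambda_0L_1/\chi$. Then $v=L_0L_1/\chi$, so $U=\chi\Pi_1(\varphi)$ and $V=\chi\Pi_2(\varphi)$.

By \eqref{skib}, $w$ and a suitable multiple of $\chi\varphi^3$ have the same integral against every $\nu_0-\nu_1$. Up to scalars, these are all the annihilators of $V$ supported on four points including $0$ and $1$. Hence the difference of the two functions belongs to $V$.
\end{proof}

We also need a uniqueness remark. Let $\chi$ and $\chi'$ be positive and continuous on $(0,1)$.
\begin{itemize}
\item[(U)] If $\chi\Pi_k(\varphi)=\chi'\Pi_k(\varphi')$ on $(0,1)$ for two consecutive values of $k\ge0$, then $\varphi=\varphi'$ and $\chi/\chi'$ is constant.
\end{itemize}
Indeed, the functions that multiply the smaller space into the larger one form $\Pi_1(\varphi)$. Those that multiply it into itself are the constants.

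\begin{proof}[Proof of Proposition \ref{prop:poly}]
Lemma \ref{lem:quot} and its mirror image give two Skibinsky triples of order $n-1$, one for each endpoint. We claim that both are polynomial. For $n\ge3$ this is the induction hypothesis.

For $n=2$, their profiles are $g(1-y)$ and $g(y)$, because reflection reverses the profile in order two and preserves it in order one. By Lemma \ref{lem:base}, $g$ is proportional both to $y-y^\beta$ and to $(1-y)-(1-y)^{\beta'}$. Taking second derivatives, $y^{\beta-2}$ is proportional to $(1-y)^{\beta'-2}$. So $\beta=\beta'=2$, and the claim follows.

Let $E$ run over $U,V,W$, and put $k=\dim E-1$. We now have $E^j=\chi_j\Pi_{k-1}(\varphi_j)$ for $j=0,1$, where $\chi_j$ is continuous, zero at $j$ and positive elsewhere. Therefore
\[
E^{01}=\chi_0(1-\varphi_0)\Pi_{k-2}(\varphi_0)=\chi_1\varphi_1\Pi_{k-2}(\varphi_1).
\]
By (U), $\varphi_0=\varphi_1=:\varphi$ and, after scaling, $\chi_0/\varphi=\chi_1/(1-\varphi)$ on $(0,1)$. These two expressions define a positive continuous function $\chi$ on $[0,1]$. Finally, $E=E^0+E^1=\chi\Pi_k(\varphi)$.
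\end{proof}

\section{Back to the moment spaces}

\subsection{Dimension at least four}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Polynomial triples are neutral. Conversely, $(E_{N-2},E_{N-1},E_N)$ has order $N-2\ge2$, and $E_{N-2}$ contains the T-space $E_{N-3}$. If this triple is neutral, it is polynomial by Propositions \ref{prop:skib} and \ref{prop:poly}. We conclude by \eqref{equiv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume i) or ii). Let $3\le k\le N$, and suppose that $r_j$ is proportional to $r_{j-1}c_{j-1}(1-c_{j-1})$ for all $j>k$. Up to factors depending only on $c_k,\dots,c_{N-1}$, the density \eqref{dens} is $r_1\cdots r_{k-1}r_k^{N-k+1}$, and $r_N$ is $r_k$. Under either assumption, $r_k$ is then a function of $(c_1,\dots,c_{k-2})$ times a function of $c_{k-1}$. So $(E_{k-2},E_{k-1},E_k)$ is neutral. If $k\ge4$, it is polynomial by Theorem \ref{thm:one}, and we can pass to $k-1$.

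By downward induction and (U), there are $\chi$ and $\varphi$ with $E_k=\chi\Pi_k(\varphi)$ for $2\le k\le N$. Moreover, $(E_1,E_2,E_3)$ is neutral.

To identify $E_1$, divide by $\chi$ and use $t=\varphi$ as the variable. Take $v=t(1-t)$ and $w=t^3$. The Lagrange basis of $E_1$ for $\{0,1\}$ has the form $1-t-b_0v$, $t-b_1v$. A measure $\mu$ representing $m_\xi$ thus has $\mu(1-t)=S+b_0\xi$, $\mu(t)=T+b_1\xi$ and $\mu(v)=\xi$. By \eqref{skib} and homogeneity,
\begin{align*}
h&=\xi-\frac{\xi^2}{S+b_0\xi}-\frac{\xi^2}{T+b_1\xi}\\
&=\xi-\Big(\frac1S+\frac1T\Big)\xi^2+\Big(\frac{b_0}{S^2}+\frac{b_1}{T^2}\Big)\xi^3+O(\xi^4).
\end{align*}
Lemma \ref{lem:odd} allows only two powers of $\xi$, so $b_0=b_1=0$. Hence $E_1=\chi\Pi_1(\varphi)$. Since $1\in E_1$, the positive function $1/\chi$ is proportional to $1+\kappa\varphi$ with $\kappa>-1$. This is iii).

Conversely, assume iii). Changing the sign of $u_1$ only replaces $c_1$ by $1-c_1$, so we take $u_1$ increasing. The functions $(1-\varphi)/(1+\kappa\varphi)$ and $\varphi/(1+\kappa\varphi)$ have integrals $S=1-c_1$ and $T=c_1/(1+\kappa)$. By \eqref{skib} and homogeneity, up to constant factors,
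\[
r_2=\frac{ST}{S+T}=\frac{c_1(1-c_1)}{1+\kappa-\kappa c_1},\qquad r_k=r_2\prod_{j=2}^{k-1}c_j(1-c_j).
\]
This gives ii). With \eqref{dens}, it also gives i) and the stated laws.
\end{proof}

\subsection{Dimension three}

\begin{proof}[Proof of Theorem \ref{thm:three}]
The variable $C_3$ is always independent of $(C_1,C_2)$. So independence means that $(E_1,E_2,E_3)$ is neutral. We may assume that $u_1=t$, that $v=u_2$ and $w=u_3$ vanish at $0$ and $1$, and that $u_2>0$ in between. Then $S=m(1-t)$ and $T=m(t)$, and $r$ tends to $0$ at both ends of the segment $S+T=1$.

Suppose that the triple is neutral, and put $q=1-\alpha\in[0,1)$. In case a) of Lemma \ref{lem:odd}, put $p=\beta-1$. By \eqref{sep},
\[
h=\Phi\,\xi^{1-q}-\Psi\,\xi^{1+p},\qquad\Phi=\lambda_0S^q+\lambda_1T^q,\qquad\Psi=\lambda_0'S^{-p}+\lambda_1'T^{-p},
\]
with nonnegative coefficients. If $p\le0$, then $\Psi$ is bounded on the segment. So $\Phi=\Psi r^{\beta-\alpha}$ tends to $0$ at both ends, which is impossible. Thus $p>0$.

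In case b), $h=\Phi\,\xi^{1-q}\log(r/\xi)$ with $\Phi$ as above. Suppose that $q>0$. The function $\Phi\log r-\lambda_0S^q\log S-\lambda_1T^q\log T$ is separable and homogeneous of degree $q$. So $\Phi\log r$ is bounded on the segment, and again $\Phi$ would tend to $0$ at both ends. Thus $q=0$ and $\Phi$ is constant. Applying \eqref{sep} to $\log(r/S)$ and rescaling $u_2$, we get $r=S^\lambda T^{1-\lambda}$ with $0<\lambda<1$.

In both cases $h=F_0(S,\xi)+F_1(T,\xi)$, with $F_0,F_1$ as in the statement. Choose the sign of $u_3$ so that $h=z_0-z_1$. The function
\[
z_0-F_0(S,\xi)=z_1+F_1(T,\xi)
\]
does not change when $S$ or $T$ increases, so it depends only on $\xi$. By homogeneity it is linear. We remove it by subtracting a multiple of $u_2$ from $u_3$. Taking $m=\delta_t$ and letting $\xi\to r$ gives \eqref{eq:three}.

Conversely, assume \eqref{eq:three}, which implies $u_3(0)=u_3(1)=0$. Write $\nu_0=\omega\delta_\tau+\omega'\delta_1$. Then $S=\omega(1-\tau)$ and $\xi=\omega u_2(\tau)$, so $z_0=F_0(S,\xi)$ by homogeneity. Likewise $z_1=-F_1(T,\xi)$. Hence $h$ is a combination of $\xi^{1-q}$ and $\xi^{1+p}$, or of $\xi$ and $\xi\log\xi$, that vanishes at $\xi=r$. It is therefore a multiple of a fixed function of $\xi/r$, and the triple is neutral.
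\end{proof}

\begin{thebibliography}{99}

\bibitem{BGLR} F. Barthe, F. Gamboa, L. Lozada-Chang and A. Rouault. Generalized Dirichlet distributions on the ball and moments. arXiv:1002.1544, 2010.

\bibitem{BGMN} F. Barthe, O. Gu\'edon, S. Mendelson and A. Naor. A probabilistic approach to the geometry of the $\ell_p^n$-ball. \emph{Ann. Probab.} 33 (2005), 480--513.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{CKS} F.-C. Chang, J. H. B. Kemperman and W. J. Studden. A normal limit theorem for moment sequences. \emph{Ann. Probab.} 21 (1993), 1295--1309.

\bibitem{CM} R. J. Connor and J. E. Mosimann. Concepts of independence for proportions with a generalization of the Dirichlet distribution. \emph{J. Amer. Statist. Assoc.} 64 (1969), 194--206.

\bibitem{DR} J. N. Darroch and D. Ratcliff. A characterization of the Dirichlet distribution. \emph{J. Amer. Statist. Assoc.} 66 (1971), 641--643.

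\bibitem{DN} H. Dette and J. Nagel. Distributions on unbounded moment spaces and random moment sequences. \emph{Ann. Probab.} 40 (2012), 2690--2704.

\bibitem{DS} H. Dette and W. J. Studden. \emph{The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis}. Wiley, 1997.

\bibitem{DTV} H. Dette, D. Tomecki and M. Venker. Universality in random moment problems. arXiv:1709.02266, 2017.

\bibitem{GL} F. Gamboa and L. Lozada-Chang. Large deviations for random power moment problem. \emph{Ann. Probab.} 32 (2004), 2819--2837.

\bibitem{JM} I. R. James and J. E. Mosimann. A new characterization of the Dirichlet distribution through neutrality. \emph{Ann. Statist.} 8 (1980), 183--189.

\bibitem{KS} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, 1966.

\bibitem{Kn} H. Knothe. Contributions to the theory of convex bodies. \emph{Michigan Math. J.} 4 (1957), 39--52.

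\bibitem{Lo} L. Lozada-Chang. Large deviations on moment spaces. \emph{Electron. J. Probab.} 10 (2005), 662--690.

\bibitem{Sk} M. Skibinsky. The range of the $(n+1)$th moment for distributions on $[0,1]$. \emph{J. Appl. Probab.} 4 (1967), 543--552.

\end{thebibliography}

\end{document}
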